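# On the Block Coherence of Random Frames in All Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calderbank, Thompson and Xie gave an asymptotic upper bound on the worst-case block coherence of polynomially many random real subspaces whose dimension is proportional to the ambient dimension. We determine the whole distribution of this quantity, for $m$ random $r$-dimensional subspaces of $\mathbb R^n$ or $\mathbb C^n$, assuming only that $n\ge 2r$. First, we show that it differs by $O(1/(m+n))$ from the distribution obtained by treating all pairs of subspaces as independent. We then give an elementary formula for the distribution function with error $O(1/\ln m)$. Both bounds have absolute constants. Finally, we deduce a Gumbel limit along every sequence with $m\to\infty$, and a power of the Tracy–Widom law for fixed $m$ and proportional dimensions.

## I. Introduction

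A block sparse signal has its nonzero entries confined to a few of $m$ prescribed groups. Guarantees for recovering such a signal from measurements $y=Ax$ are often expressed through the block coherence of $A$ [2]. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and write
$$A=[A_1\ \cdots\ A_m],\qquad A_i\in\mathbb F^{n\times r},\qquad A_i^*A_i=I.$$
The *worst-case block coherence* is
$$\mu(A):=\max_{i\ne j}\|A_i^*A_j\|_2 .$$
If $\mathcal S_i$ is the column space of $A_i$, a point of the Grassmann manifold $G(n,r)$, then $\mu(A)$ is the cosine of the smallest principal angle between two of the $\mathcal S_i$. It equals $1$ when $n<2r$, so we assume $n\ge2r$. Every frame satisfies $\mu(A)^2\ge(mr-n)/(n(m-1))$, a bound due to Lemmens and Seidel [3].

Calderbank, Thompson and Xie [1, Section II-C] compared this bound with the coherence of independent, uniformly distributed subspaces. Suppose that $\mathbb F=\mathbb R$, that $r/n\to\beta\in(0,1/2)$, and that $m$ is polynomial in $n$. Their main result for random subspaces is that $\mathbb P\{\mu(A)^2\ge\hat a(\beta)\beta+\epsilon\}\to0$ for every $\epsilon>0$, where $\hat a(\beta)$ is the root in $[2,1/\beta)$ of
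$$\beta\ln a+\tfrac{1-2\beta}{2}\ln(1-a\beta)-(1-\beta)\ln(1-\beta)=0.\tag{1}$$

Sharper information is available when $r=1$ or $m=2$. For real lines, Cai and Jiang [4] found extreme value limits, with separate theorems for subexponential, exponential and superexponential $m$; see also [5]. For two subspaces, $\mu(A)^2$ is the largest eigenvalue of a Jacobi ensemble. In proportional dimensions, Johnstone [6] proved that it has Tracy–Widom fluctuations about its limit $4\beta(1-\beta)$. Large deviation principles are given by Ma and Wang [7], and Forrester [8] computed the asymptotic density at a fixed distance outside the limiting support.

With a union bound, these results already replace $\hat a(\beta)$ by $4(1-\beta)$, and we do not claim that constant as new. They do not give the distribution of $\mu(A)$. For that, one must control the dependence between pairs and estimate tail probabilities of order $m^{-2}$ to within a factor $1+o(1)$. We know of no earlier limit law for $\mu(A)$ with $r\ge2$ and $m\ge3$.

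Our contributions are the following.

1. We prove that $\mu(A)$ is distributed as if the $\binom m2$ pairs were independent, up to an error $O(1/(m+n))$ (Theorem 1). This includes bounded $m$, where Poisson approximation does not apply.
2. We estimate the tail probability for one pair with a relative error that is uniform in $n$, $r$ and the threshold (Theorem 2). One estimate covers fixed $r$, proportional $r$ and the boundary case $n=2r$.
3. Our main result (Theorem 3) is an explicit formula for the distribution function of $\mu(A)$, with error $O(1/\ln m)$ uniformly in $n$ and $r$. It removes the restrictions of [1] on the field, on $r/n$ and on $m$.
4. We deduce a single Gumbel law valid in every regime, and make it explicit in the regime of [1] (Corollaries 2–4).

Section II reduces the problem to one pair of subspaces. Section III contains the main result and its consequences, and Section IV gives examples. The tail estimate is proved in the Appendix.

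### A. Methods: further background

Pairwise independence and Poisson approximation were used for lines in [4], and Poisson approximation for general pairwise maxima in [9]. We use instead the telescoping argument of the counting lemma for graph limits [10], together with the eigenvalue multiplicity argument of Sarnak and Xue [11] and Gowers [12].

For one pair we start from the expected Euler characteristic approximation of Kuriki and Takemura, which Kuriki [13] expressed through Jacobi polynomials. We bound its error using positive dependence of ordered eigenvalues, a property proved for Wishart matrices in [14]. The polynomials are estimated by the Liouville–Green method, as in [6], but through a Riccati equation that gives an error bound for all parameters. Precise tails across the moderate and large deviation ranges were obtained in [15] for unitary ensembles with a fixed potential.

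## II. Reduction to a single pair

Throughout, $\mathcal S_1,\dots,\mathcal S_m$ are independent and uniform on $G(n,r)$, with $m\ge2$, and $\mu=\mu(A)$. We put $b=1$ for $\mathbb F=\mathbb R$ and $b=2$ for $\mathbb F=\mathbb C$, and
$$M:=\binom m2,\qquad\kappa:=n-2r+1,\qquad p(t):=\mathbb P\{\|A_1^*A_2\|_2^2>t\}.$$
The positive constants $c,C$, and those in $O(\cdot)$, are absolute unless stated otherwise.

### A. Two random subspaces

**Lemma 1 (Principal angles [16], [17]).** *The squared singular values $\lambda_1\ge\dots\ge\lambda_r$ of $A_1^*A_2$ lie in $[0,1]$ and have density proportional to*
$$\prod_{i<j}(\lambda_i-\lambda_j)^b\prod_i v(\lambda_i),\qquad v(x):=x^{b/2-1}(1-x)^{b\kappa/2-1}.\tag{2}$$

Fix $t\in(0,1)$ and write $p=p(t)$. Let $f(\mathcal S,\mathcal S')$ be the indicator that the squared cosine of the smallest angle between $\mathcal S$ and $\mathcal S'$ exceeds $t$. By invariance, $\int f(\mathcal S,\mathcal S')\,d\mathcal S'=p$ for every $\mathcal S$. In particular, the variables $f_{ij}:=f(\mathcal S_i,\mathcal S_j)$, $i<j$, are pairwise independent.

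**Lemma 2 (Spectral bound).** *The operator $T$ on $L^2(G(n,r))$ with kernel $f-p$ satisfies $T1=0$ and $\|T\|\le\min\{p,\,2\sqrt p/n\}$.*

*Proof.* The operator with kernel $f$ has norm $p$ by the Schur test. The operator $T$ annihilates constants and agrees with it on their orthogonal complement, so $\|T\|\le p$.

Next, $T$ is self-adjoint with squared Hilbert–Schmidt norm $p(1-p)$. It therefore suffices to show that each nonzero eigenvalue has multiplicity at least $\binom n2\ge n^2/4$. Its eigenspace $\mathcal V$ is finite-dimensional, orthogonal to the constants, and invariant under the group $\mathcal G=O(n)$ or $U(n)$. In particular, it consists of smooth functions.

Let $g\in\mathcal V$ represent evaluation at the span of the first $r$ coordinate vectors. Then $g\ne0$ by transitivity, and $g$ is fixed by all diagonal matrices in $\mathcal G$. These matrices and $SO(n)$ generate $\mathcal G$, and $g$ is not constant. Hence some generator $X=e_ke_l^{T}-e_le_k^{T}$ of the Lie algebra of $SO(n)$ has $Xg\ne0$.

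For a sign matrix $D=\operatorname{diag}(\epsilon_1,\dots,\epsilon_n)$ we have $D(Xg)=\epsilon_k\epsilon_l\,Xg$. Applying permutation matrices to $Xg$ gives joint eigenvectors of the sign matrices for each of the $\binom n2$ distinct characters $\epsilon_i\epsilon_j$. These vectors are linearly independent. ∎

### B. Many random subspaces

**Theorem 1 (Decoupling of pairs).** *For all $m\ge2$ and $n\ge2r$,*
$$\sup_{0<t<1}\left|\mathbb P\{\mu^2\le t\}-(1-p(t))^M\right|\le\frac{C}{m+n}.$$

*Proof.* In $\mathbb P\{\mu^2\le t\}=\mathbb E\prod_{i<j}(1-f_{ij})$, replace the factors by $1-p$ one at a time. Consider one step, and relabel so that it concerns the pair $\{1,2\}$. The expectation changes by $\mathbb E[(f_{12}-p)UVW]$. Here $U$ is the product of the current factors for the pairs $\{1,k\}$ with $k\ge3$, $V$ is the corresponding product for $\{2,k\}$, and $W$ is the product over pairs in $\{3,\dots,m\}$.

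Condition on $\mathcal S_3,\dots,\mathcal S_m$. Then $U$ is a function of $\mathcal S_1$ with values in $[0,1]$, and
$$\|1-U\|_{L^2}^2\le\int(1-U)\le(m-2)p.$$
The same holds for $V$. Since $\langle U,TV\rangle=\langle1-U,T(1-V)\rangle$, the change has modulus at most
$$(m-2)\,p\,\|T\|\,\mathbb EW.\tag{3}$$

To bound $\mathbb EW$, let $k=\lceil p^{-1/2}\rceil+1\le3p^{-1/2}$. Consider a set of $k$ indices within which $l$ pairs are unreplaced and $l'$ are replaced. By pairwise independence and the second moment inequality, the $l$ indicators all vanish with probability at most $1/(1+lp)$. The product of the factors within this set therefore has expectation at most
$$\frac{(1-p)^{l'}}{1+lp}\le\frac1{1+\binom k2p}\le\frac23 .$$
Disjoint sets give independent products. With $y=m\sqrt p$, it follows that
$$\mathbb EW\le(2/3)^{\lfloor(m-2)/k\rfloor}\le(2/3)^{y/3-2}.$$
Summing (3) over the $M$ steps and applying Lemma 2 bounds the total change by
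$$\tfrac12\,y^3(2/3)^{y/3-2}\min\{y/m,\ 2/n\}\le C/(m+n).\qquad∎$$

For proportional dimensions, define
$$\tau_*:=\frac{4r(n-r)}{n^2},\qquad\sigma_*:=\left(\frac{2\sqrt{\tau_*}\,(1-\tau_*)}{n}\right)^{2/3}.$$
Let $n\to\infty$ with $r/n\to\beta\in(0,1/2)$, and with $r$ even if $b=1$. Johnstone's theorem [6], transferred from the logit scale, states that $(\lambda_1-\tau_*)/\sigma_*$ converges to the Tracy–Widom law, whose distribution function we denote by $\mathrm{TW}_b$. Theorem 1 extends this to any fixed number of subspaces.

**Corollary 1 (Fixed number of blocks).** *Under these assumptions, for fixed $m$,*
$$\mathbb P\{\mu^2\le\tau_*+\sigma_*y\}\to\mathrm{TW}_b(y)^{M}.$$

## III. The distribution of worst-case block coherence

### A. An explicit tail function

For an integer $j\ge0$, let $\tau_j:=4j(j+\kappa)/(2j+\kappa)^2$. For $\tau_j<x<1$, define
$$\delta_j(x):=\sqrt{\frac{x-\tau_j}{x(1-\tau_j)}},\qquad J_j(x):=\frac{2j+\kappa}2\int_{\tau_j}^x\sqrt{1-\frac{\tau_j}{y}}\;\frac{dy}{1-y}.\tag{4}$$
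The integral is elementary. We have $J_0=-\frac\kappa2\ln(1-x)$, and differentiation verifies that
$$J_j=\kappa\operatorname{artanh}\delta_j-(2j+\kappa)\operatorname{artanh}\frac{\kappa\delta_j}{2j+\kappa}\qquad(j\ge1).\tag{5}$$
With $0^0=1$, set
$$B_j:=\frac{2^\kappa\,\Gamma\big(\frac{j+\kappa+1}2\big)^2}{\kappa!\;\Gamma\big(\frac{j+1}2\big)^2},\qquad c_j:=\frac{\kappa^\kappa j^j\,B_j}{(j+\kappa)^{j+\kappa}},\qquad\Psi_j:=c_j\,\frac{1+\delta_j}{2\sqrt{x\,\delta_j^3}}\;e^{-J_j}.$$
Our approximation to $p$ is
$$\Psi:=\begin{cases}\Psi_{r-1},&\mathbb F=\mathbb R,\\ \Psi_{r-1}\Psi_r,&\mathbb F=\mathbb C.\end{cases}\tag{6}$$
Errors will be measured through the increasing functions
$$u_j:=x\delta_j^2=\frac{x-\tau_j}{1-\tau_j},\qquad w_j:=\frac{\kappa\delta_ju_j}{1-u_j}.$$
Note that $w_j$ runs from $0$ to $\infty$. The symbols $\tau,\delta,w$ without subscripts refer to $j=r-1$ in the real case and $j=r$ in the complex case. We set $\Psi=\infty$ on $[0,\tau]$.

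A dot denotes differentiation with respect to $s=-\ln(1-x)$. Direct calculation gives
$$\dot J_j=\frac{\kappa\delta_j}2,\qquad\dot\delta_j=\frac{1-\delta_j^2}{2x\delta_j}\ge0,\qquad\frac{\dot x}x+2\,\frac{\dot\delta_j}{\delta_j}=\frac{\kappa\delta_j}{w_j}.\tag{7}$$
Also,
$$c_j=\frac{\kappa^\kappa e^{-\kappa}}{\kappa!}\cdot\frac{\omega(j+\kappa)}{\omega(j)},\qquad\omega(k):=\Gamma\big(\tfrac{k+1}2\big)^2(2e/k)^k,\qquad\omega(0):=\pi.$$
By Stirling's formula $\omega(k)\to2\pi$, so
$$c\le c_j\sqrt\kappa\le C\ \text{ always},\qquad c_j\sqrt{2\pi\kappa}\to1\ \text{ as }j,\kappa\to\infty.\tag{8}$$

**Lemma 3 (Properties of $\Psi$).**

(a) $\dfrac{\kappa\delta_j}2\le-\dfrac{\dot\Psi_j}{\Psi_j}\le\dfrac{\kappa\delta_j}2\Big(1+\dfrac3{2w_j}\Big)$. *In particular, $\Psi$ decreases from $\infty$ to $0$ on $(\tau,1)$.*

(b) $\kappa x\delta_j^3/3\le J_j\le w_j/2$.

(c) *On $(\tau_r,1)$, we have $1\le\delta_{r-1}^2/\delta_r^2\le1+4/w_r$ and $w_r\le w_{r-1}\le C\max\{1,w_r\}$.*

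(d) *On $(\tau,1)$, we have $\ln(1/\Psi)\le C(1+w)$. Where $w\ge1$,*
$$-\dot\Psi/\Psi=\tfrac12b\kappa\delta\,(1+O(1/w)),$$
*and each factor in (6) satisfies $\ln(1/\Psi_j)=J_j+O(\ln(2+J_j))$.*

*Proof.* Part (a) follows from (7) and the identity
$$-\frac{\dot\Psi_j}{\Psi_j}=\frac{\kappa\delta_j}2+\frac{\dot x}{2x}+\Big(\frac32-\frac{\delta_j}{1+\delta_j}\Big)\frac{\dot\delta_j}{\delta_j}.$$

For (b), write $J_j(x)=\frac\kappa2\int_{\tau_j}^x\delta_j(y)\,dy/(1-y)$. Since $\delta_j$ is nondecreasing, $J_j\le-\frac12\kappa\delta_j\ln(1-u_j)\le w_j/2$. For the lower bound, use $1-y\le1-\tau_j$ and $\delta_j(y)\ge\delta_j(x)\sqrt{(y-\tau_j)/(x-\tau_j)}$.

For (c), we have $1-u_{r-1}=(1-u_r)\big(\frac{n-1}{n+1}\big)^2$. Since $\kappa\delta_r\le n$,
$$0\le u_{r-1}-u_r\le4(1-u_r)/n\le4u_r/w_r .$$
This proves the first assertion. It also gives
$$1\le\frac{w_{r-1}}{w_r}=\Big(\frac{u_{r-1}}{u_r}\Big)^{3/2}\Big(\frac{n+1}{n-1}\Big)^2\le9\,(1+4/w_r)^{3/2}.$$
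The second assertion follows where $w_r\ge1$, and elsewhere by monotonicity of $w_{r-1}$.

For (d), the estimate of the derivative follows from (a) and (c). By (8),
$$\ln(1/\Psi_j)=J_j+\tfrac12\ln(\kappa x\delta_j^3)+O(1).$$
The upper bounds follow from (b) and (c). For the lower bound, if $w_j\ge1$ then $\kappa x\delta_j^3\ge\max\{1-u_j,\ u_j^{3/2}\}\ge1/3$. ∎

### B. Main result

The following estimate is proved in the Appendix.

**Theorem 2 (Uniform tail estimate).** *For all $n\ge2r$ and all $t\in(\tau,1)$ with $\Psi(t)\le c$,*
$$\left|\frac{p(t)}{\Psi(t)}-1\right|\le\frac C{\ln(1/\Psi(t))}.$$
*In the real case, whenever $\Psi(t)<1/4$,*
$$\big(1-1/J_{r-1}(t)\big)\Psi(t)\le p(t)\le\Psi(t)+4\Psi(t)^2.\tag{9}$$

We can now state our main theorem.

**Theorem 3 (Distribution of worst-case block coherence).** *There is an absolute constant $C$ such that, over both $\mathbb R$ and $\mathbb C$, for all $r\ge1$, $n\ge2r$ and $m\ge2$,*
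$$\sup_{0<t<1}\left|\,\mathbb P\{\mu(A)^2\le t\}-\exp\Big\{-\binom m2\Psi(t)\Big\}\right|\le\frac C{\ln m}.$$

*Proof.* We may assume that $m$ is large. Since $|(1-p)^M-e^{-Mp}|\le C/M$ for $p\in[0,1]$, Theorem 1 gives
$$\mathbb P\{\mu^2\le t\}=e^{-Mp(t)}+O(1/m).$$
Let $t_0$ satisfy $\Psi(t_0)=1/m$. For $t\ge t_0$, Theorem 2 gives $p=\Psi\,(1+O(1/\ln m))$. Therefore
$$|e^{-Mp}-e^{-M\Psi}|\le M|p-\Psi|\,e^{-M\Psi/2}=O(1/\ln m).$$
For $t<t_0$, both functions in the statement lie between $0$ and their values at $t_0$. Those values are at most $e^{-(m-1)/2}+O(1/\ln m)$. ∎

The order $1/\ln m$ cannot be improved for this formula. Take $\mathbb F=\mathbb R$, $r=1$ and $t=2y/n$, and let $n\to\infty$. Then $p(t)\to\operatorname{erfc}\sqrt y$ and $\Psi(t)\to e^{-y}/\sqrt{\pi y}$. The ratio of these limits is $1-1/(2y)+O(y^{-2})$, and $M\Psi=1$ corresponds to $y\sim2\ln m$.

### C. Asymptotic regimes

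The standard Gumbel law has distribution function $\exp(-e^{-y})$.

**Corollary 2 (Gumbel law in every regime).** *Let $m\to\infty$, and let $n\ge2r$ depend on $m$ in any way. Define $t_m$ by $M\Psi(t_m)=1$. Then*
$$\frac{b\kappa\,\delta(t_m)}2\,\ln\frac{1-t_m}{1-\mu^2}$$
*converges to the standard Gumbel law.*

*Proof.* Put $\ell(x)=-\ln(M\Psi(x))$. By Theorem 3, $\ell(\mu^2)$ has this limit. Fix $L>0$. On the interval where $|\ell|\le L$, Lemma 3(d) gives $w\ge c\ln m$ for large $m$, and $\dot\ell=\frac12b\kappa\delta\,(1+o(1))$. By (7), $0\le d\ln\delta/d\ell\le C/w$, so $\delta/\delta(t_m)\to1$ uniformly on this interval. Integrating in $s$ from $t_m$ yields
$$\ell(x)=(1+o(1))\,\frac{b\kappa\delta(t_m)}2\ln\frac{1-t_m}{1-x}$$
there. Since $L$ is arbitrary, the result follows. ∎

**Corollary 3 (Limiting values).** *Let $m,n\to\infty$.*

(i) *If $r/n\to\beta\in[0,1/2)$ and $(\ln m)/n\to R\in[0,\infty)$, then $\mu^2$ converges in probability to the solution $t\in[4\beta(1-\beta),1)$ of*
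$$\int_{4\beta(1-\beta)}^t\sqrt{1-\frac{4\beta(1-\beta)}y}\;\frac{dy}{1-y}=\frac{4R}b .$$

(ii) *If $r\to\infty$, $r/n\to0$ and $(\ln m)/r\to\alpha\in[0,\infty)$, then $n\mu^2/r$ converges in probability to the solution $a\ge4$ of*
$$\int_4^a\sqrt{1-4/y}\;dy=\frac{4\alpha}b .$$

*Proof.* By Theorem 3, $\mu^2>\tau$ with probability tending to one, and $\ell(\mu^2)$ is bounded in probability. By Lemma 3(d), the sum of the $b$ exponents $J_j(\mu^2)$ in (6) is $(2+o(1))\ln m$ in probability.

By (4), $J_j(t)/n$ tends to half the integral in (i), and $J_j(ar/n)/r$ tends to half the integral in (ii). Each integral increases continuously and strictly from $0$ to $\infty$. Both claims follow by monotonicity. ∎

The next corollary includes the setting of [1] whenever $m\to\infty$.

**Corollary 4 (Proportional dimensions).** *Let $r/n\to\beta\in(0,1/2)$, $m\to\infty$ and $\ln m=o(n^{2/5})$. Then*
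$$\frac{bn\,(\mu^2-\tau_*)_+^{3/2}}{3\sqrt{\tau_*}\,(1-\tau_*)}-\ln M+\frac b2\ln\frac{24\pi\ln M}b$$
*converges to the standard Gumbel law.*

*Proof.* Fix $y$, and let $t=\tau_*+\sigma_*X$, where
$$\tfrac{2b}3X^{3/2}=\ln M-\tfrac b2\ln\big(24\pi(\ln M)/b\big)+y.$$
For $j\in\{r-1,r\}$ we have $\tau_j=\tau_*+O(1/n)$. Expanding (4), with constants depending on $\beta$, gives
$$J_j(t)=\tfrac23X^{3/2}+O\big(X^{5/2}n^{-2/3}+X^{1/2}n^{-1/3}\big)=\tfrac23X^{3/2}+o(1).$$
Also $\delta_j(t)\to0$ and $\kappa t\delta_j(t)^3\sim2X^{3/2}$. By (8),
$$\Psi(t)\sim(16\pi X^{3/2})^{-b/2}\exp\big(-\tfrac{2b}3X^{3/2}\big).$$
Hence $M\Psi(t)\to e^{-y}$, and Theorem 3 applies. ∎

## IV. Examples

For $\beta\in(0,1/2)$ and $m\to\infty$ subexponentially, Corollary 3 shows that $\mu^2$ exceeds the Lemmens–Seidel bound by the asymptotic factor $4(1-\beta)$. This factor is strictly smaller than $\hat a(\beta)$. Indeed, the left side of (1) decreases on $[2,1/\beta)$, and its value at $a=4(1-\beta)$ is
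$$\beta\ln4-(1-2\beta)\ln\frac{1-\beta}{1-2\beta}\ \ge\ \beta(\ln4-1)>0 .$$
At $\beta=1/4$ the two constants are $3$ and $2+\sqrt{37}/4\approx3.52$. As $\beta\to0$ they tend to $4$ and approximately $5.357$.

The function $\Psi$ can also be compared with exact tails in small dimensions. For $n=4$ and $r=2$, integration of (2) gives the following.

| Field | $p(t)$ | $p(0.999)$ | $\Psi(0.999)$ |
|---|---|---|---|
| $\mathbb R$ | $1-t+\sqrt{t(1-t)}\arcsin\sqrt t$ | $0.0496$ | $0.0498$ |
| $\mathbb C$ | $1-t^4$ | $0.00399$ | $0.00404$ |

## V. Conclusion

We have described the distribution of the worst-case block coherence of random subspaces uniformly over both fields and all admissible dimensions. Dependence between pairs has a vanishing effect as soon as either $m$ or $n$ is large, and for large $m$ one elementary formula covers every regime.

Our proofs use both the invariance and the independence of the blocks. For which $m$ does Theorem 3 persist when the blocks are spanned by random sign vectors? What replaces it when the blocks are cut from a union of random orthonormal bases?

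## Appendix: Proof of Theorem 2

Let $N_t$ be the number of $\lambda_i$ exceeding $t$, so that $p(t)=\mathbb P\{N_t\ge1\}$. Following [13], we approximate $p$ by
$$q(t):=\begin{cases}\mathbb P\{N_t\text{ is odd}\},&b=1,\\ \mathbb EN_t,&b=2.\end{cases}$$
We first bound the error of this approximation.

**Lemma 4 (FKG inequality [18]).** *Suppose a probability density $h$ on $[0,1]^k$ satisfies $h(x\vee y)h(x\wedge y)\ge h(x)h(y)$, with maxima and minima taken coordinatewise. Then any two bounded, coordinatewise nondecreasing functions have nonnegative covariance under $h$.*

**Lemma 5.** *For all $l\ge1$, $\mathbb P\{N_t\ge l\}\le p(t)^l$. Consequently,*
$$p-p^2\le q\le p\quad(b=1),\qquad\quad\frac q{1+q}\le p\le q\quad(b=2).\tag{10}$$

*Proof.* Keep $v$ fixed. Let $\mathbb P_k$ have density proportional to $\prod_{i<j}(y_i-y_j)_+^b\prod_iv(y_i)$ on $[0,1]^k$, and put $p_k=\mathbb P_k\{y_1>t\}$. Each factor $(y_i-y_j)_+^b$ satisfies the inequality of Lemma 4, being a log-concave function of a difference. Hence so does the density.

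Under $\mathbb P_k$, given that the largest point is $x$, the other points have the law $\mathbb P_{k-1}$ reweighted by the nonincreasing function $\prod_i(x-y_i)_+^b$. Lemma 4 therefore gives
$$\mathbb P_k\{N_t\ge l\}\le p_k\,\mathbb P_{k-1}\{N_t\ge l-1\}.$$
Given instead that the smallest point is $x$, the reweighting is by the nondecreasing function $\prod_i(y_i-x)_+^b$. Thus $p_{k-1}\le p_k$. Since $p_r=p$, induction proves the first claim.

For (10), use $0\le p-q\le\mathbb P\{N_t\ge2\}$ when $b=1$, and $q=\sum_l\mathbb P\{N_t\ge l\}$ when $b=2$. ∎

Let $F_j(x):={}_2F_1(-j,j+\kappa;\kappa;1-x)$. These are the Jacobi polynomials for the weight $(1-x)^{\kappa-1}$ on $[0,1]$, normalized by $F_j(1)=1$. Their zeros are simple and lie in $(0,1)$, and they satisfy [19]
$$\big(x(1-x)^\kappa F_j'\big)'=-j(j+\kappa)(1-x)^{\kappa-1}F_j.\tag{11}$$
Define
$$\phi_j(x):=B_j\,x^{-1/2}(1-x)^{\kappa/2}F_j(x).$$

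**Lemma 6 (Selberg and Aomoto integrals [20], [21]).** *Let $\alpha,\alpha',\gamma>0$. The integral over $[0,1]^k$ of $\prod_iy_i^{\alpha-1}(1-y_i)^{\alpha'-1}\prod_{i<j}|y_i-y_j|^{2\gamma}$ is*
$$Z_k(\alpha,\alpha')=\prod_{i=0}^{k-1}\frac{\Gamma(\alpha+i\gamma)\,\Gamma(\alpha'+i\gamma)\,\Gamma(1+(i+1)\gamma)}{\Gamma(\alpha+\alpha'+(k+i-1)\gamma)\,\Gamma(1+\gamma)}.$$
*Under the normalized density, $\mathbb E\prod_i(x-y_i)$ is the monic orthogonal polynomial of degree $k$ for the weight $x^{\alpha/\gamma-1}(1-x)^{\alpha'/\gamma-1}$.*

The next lemma restates formulas of [13] in the normalization we need.

**Lemma 7.** *If $b=1$, then $-\dot q=\frac\kappa2\phi_{r-1}$. If $b=2$, then $\frac d{ds}(x\dot q)=\kappa^2x\,\phi_{r-1}\phi_r$, and $\dot q\to0$ as $x\to1$.*

*Proof.* Almost surely,
$$\mathbf 1\{N_t\text{ odd}\}=\sum_i\mathbf 1\{\lambda_i>t\}\prod_{l\ne i}\operatorname{sgn}(\lambda_i-\lambda_l).$$
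Put $\gamma=b/2$. For either field, the unordered form of (2) then gives
$$q(t)=\int_t^1v(x)P(x)\,dx,\qquad P(x):=\frac{r\,Z_{r-1}(\gamma,\kappa\gamma)}{Z_r(\gamma,\kappa\gamma)}\;\mathbb E_{r-1}\prod_{i=1}^{r-1}(x-y_i)^b,$$
where $\mathbb E_{r-1}$ refers to the law $\mathbb P_{r-1}$ above. By Lemma 6,
$$P(1)=\frac{r\,Z_{r-1}(\gamma,(\kappa+2)\gamma)}{Z_r(\gamma,\kappa\gamma)}=\frac{\Gamma(\gamma)\,\Gamma((\kappa+r)\gamma)^2}{\Gamma(r\gamma)^2\,\Gamma(\kappa\gamma)\,\Gamma((\kappa+1)\gamma)}.$$
By the duplication formula, this equals $\frac\kappa2B_{r-1}$ for $b=1$ and $\kappa B_{r-1}B_r$ for $b=2$.

For $b=1$, Lemma 6 gives $P=P(1)F_{r-1}$, which proves the claim.

For $b=2$, $vP$ is the one-point density of a unitary ensemble. By the Christoffel–Darboux formula [13, Lemma 3.11], $P$ is a constant multiple of $F_r'F_{r-1}-F_{r-1}'F_r$. Hence, by (11), $(x(1-x)^\kappa P)'$ is a constant multiple of $(1-x)^{\kappa-1}F_{r-1}F_r$. Letting $x\to1$ identifies the constant as $-\kappa P(1)$. Since $-x\dot q=x(1-x)^\kappa P$, the claim follows. ∎

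The uniformity of Theorem 2 comes from the following bound.

**Lemma 8 (Jacobi polynomials beyond the turning point).** *For all $j\ge0$, $\kappa\ge1$ and $\tau_j<x<1$,*
$$e^{-1/(3w_j)}\le\frac{\phi_j}{\delta_j\Psi_j}\le1 .$$

*Proof.* For $j=0$ the ratio equals $1$. Let $j\ge1$, and omit the subscript $j$ within this proof. Put $\Lambda=j(j+\kappa)$ and $z=(1-x)/x$, so that $1-\delta^2=4\Lambda z/\kappa^2$. Let $x_0$ be the larger of $\tau$ and the largest zero of $F$.

On $(x_0,1)$, equation (11) shows that $y:=xF'/F$ satisfies
$$\dot y=-(zy^2-\kappa y+\Lambda),\qquad y(1)=\Lambda/\kappa .$$
The smaller root of the quadratic is $y_0=2\Lambda/(\kappa(1+\delta))$, and $zy_0=\kappa(1-\delta)/2$. Define
$$\xi:=y_0-y,\qquad\xi_1:=-\frac{\dot y_0}{\kappa\delta}=\frac{y_0(1-\delta)}{2\kappa x\delta^2}.$$
Both tend to $0$ as $x\to1$, and $\xi_1$ is positive and decreasing. Moreover,
$$\dot\xi=\kappa\delta(\xi-\xi_1)+z\xi^2,\qquad z\xi_1=\frac{(1-\delta)^2}{4x\delta^2}.\tag{12}$$

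Integrating (12) with two different integrating factors gives
$$\xi(s)=\int_s^\infty\kappa\delta\xi_1\,\exp\Big(-\int_s^{s'}(\kappa\delta+z\xi)\Big)ds'=\int_s^\infty(\kappa\delta\xi_1-z\xi^2)\exp\Big(-\int_s^{s'}\kappa\delta\Big)ds'.$$
The boundary terms vanish because $\xi\to0$ and $\delta\to1$. The first expression shows that $\xi\ge0$, and the second that $\xi\le\xi_1$. In particular, $y\le2\Lambda/\kappa$. Since $y\to+\infty$ as $x$ decreases to a zero of $F$, we must have $x_0=\tau$.

Now let
$$Q:=\frac\phi{\delta\Psi}=\frac{(j+\kappa)^{j+\kappa}}{\kappa^\kappa j^j}\,(1-x)^{\kappa/2}e^{J}\,\frac{2\sqrt\delta}{1+\delta}\,F .$$
By (5), as $x\to1$,
$$(1-x)^{\kappa/2}e^J\to\kappa^\kappa\Lambda^{-\kappa/2}\Big(\frac j{j+\kappa}\Big)^{j+\kappa/2}=\frac{\kappa^\kappa j^j}{(j+\kappa)^{j+\kappa}},$$
so $Q\to1$. By (7) and (12),
$$\frac{\dot Q}Q=-\frac\kappa2+\frac{\kappa\delta}2+\frac{(1-\delta)^2}{4x\delta^2}+zy=z(\xi_1-\xi)\ge0 .$$
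Thus $Q\le1$. Using (12) again,
$$-\ln Q=\int_s^\infty\frac{(z\xi)^2}{\kappa\delta}\,ds'-\int_s^\infty\frac z{\kappa\delta}\,\dot\xi\,ds'.\tag{13}$$

In the first term, bound $\xi$ by $\xi_1$ and change variable using $ds=2x\delta\,d\delta/(1-\delta^2)$. Since $x$ increases over the range of integration, this term is at most
$$\frac1{8\kappa x}\int_\delta^1\frac{(1-\eta)^3}{\eta^4(1+\eta)}\,d\eta\le\frac{1-\delta}{24\kappa x\delta^3}.$$
In the second term, integrate by parts. Since $z/\delta$ decreases and $\xi\ge0$, its contribution to (13) is at most
$$\frac{z\xi}{\kappa\delta}\le\frac{z\xi_1}{\kappa\delta}\le\frac{1-\delta}{4\kappa x\delta^3}.$$
Finally, $1-\delta\le1-x\delta^2$, so $-\ln Q\le7/(24w)\le1/(3w)$. ∎

*Proof of Theorem 2.* Suppose first that $b=1$. Lemmas 7, 8 and 3(a) give
$$1-\frac2w\le\frac{e^{-1/(3w)}}{1+3/(2w)}\le\frac{\dot q}{\dot\Psi}\le1 .$$
Both $q$ and $\Psi$ vanish as $x\to1$, and $w$ is increasing. Integration therefore gives
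$$(1-2/w)\,\Psi\le q\le\Psi.\tag{14}$$

Suppose $\Psi(t)<1/4$. By (10) and (14), $p-p^2<1/4$ throughout $[t,1)$. Since $p$ is continuous and $p(1)=0$, it follows that $p(t)<1/2$. Hence $p\le2\Psi$, and then $p\le\Psi+p^2\le\Psi+4\Psi^2$. Together with $p\ge q$ and $2/w\le1/J_{r-1}$, this proves (9). It also proves
$$p=\Psi\,\big(1+O(1/w)+O(\Psi)\big).\tag{15}$$

Now suppose that $b=2$, and work where $w$ exceeds a sufficiently large absolute constant. Put $H=\kappa x\delta\Psi$. By (7) and Lemma 3(d),
$$-\dot H=\kappa^2x\delta^2\Psi\,(1+O(1/w)).$$
By Lemmas 7, 8 and 3(c),
$$\frac d{ds}(x\dot q)=\kappa^2x\delta^2\Psi\,(1+O(1/w))=-\dot H\,(1+O(1/w)).$$
Both $x\dot q$ and $H$ vanish as $x\to1$. Integrating, and using that $w$ increases, we get $-x\dot q=H\,(1+O(1/w))$. By Lemma 3(d), this says that $\dot q=\dot\Psi\,(1+O(1/w))$. A second integration gives $q=\Psi\,(1+O(1/w))$, and (10) yields (15) in this case too.

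By Lemma 3(d), $w\ge c\ln(1/\Psi)$ once $\Psi$ is smaller than a suitable absolute constant. The theorem now follows from (15). ∎
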